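# Identifiability of Gated Recurrent Networks from a Single Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the outputs of a recurrent neural network determine its weights. For ungated networks driven by arbitrary real inputs, this was answered by Albertini and Sontag in 1993. We answer it for LSTMs and GRUs of any depth and width. Outside a closed null set, the weights are determined up to permutations and sign changes of the hidden units, and the Fisher information is nonsingular. Moreover, one scalar output along one prescribed input sequence is enough. The inputs may be tokens from a finite vocabulary, or may be absent altogether. For one layer with $P$ weights, length $4P+5$ suffices under a mild condition on the inputs, while fewer than $P$ outputs do not. The proof applies the Ax–Schanuel theorem in weight space.

## 1 Introduction

Gated recurrent networks, above all the long short-term memory (LSTM) [15, 10] and the gated recurrent unit (GRU) [5], made recurrent learning practical in speech recognition [11], translation [5] and many other tasks. Their gates and cell states are often given an interpretation, and their weights are treated as statistical parameters. Both practices presuppose that the behavior of a network determines what is inside it. For ungated networks this is a classical theorem [1, 2]. For gated networks it has, to our knowledge, remained open.

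There are two difficulties. The nonlinearities are multiplied together as well as composed, and they share weights across time. In addition, the classical arguments vary the input continuously, which is impossible for a network that reads tokens or is observed along a single trajectory.

In this paper we overcome both difficulties for every stack of LSTM, GRU and ungated layers. We fix an input sequence satisfying an explicit counting condition. We show that for almost all weights, any network of the same architecture with the same scalar outputs is obtained by relabeling units and changing their signs. No genericity is required of the competing network. At bounded depth and comparable widths, the required length is linear in the number of weights, which is the optimal order. We also show that the Jacobian of the outputs has full rank, so that these networks are regular statistical models at almost every parameter.

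The proof regards everything the network computes as a function of the weights. Each time step then creates new exponentials. A theorem of Ax implies that the exponentials of two competing networks can satisfy unexpected algebraic relations at no more than $P$ steps. At the other steps they behave like free variables, and can take the place of a continuous input.

### 1.1 Related literature

For feed-forward $\tanh$ networks, identifiability was proved by Sussmann [23] for one hidden layer, by Fefferman [8] for generic deep networks, and in general by Vlačić and Bölcskei [24]. Nonsingularity of the Fisher information is due to Fukumizu [9] for one hidden layer, and to Grohs and Trödler [13] for any depth. There are recent results for ReLU networks [12] and for attention [14, 17, 18]. The rank of the Fisher information enters the lower bound of Seroussi and Zeitouni [20] for unbiased predictors, which we use in Section 3.2.

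The closest work is that of Albertini and Sontag [1, 2]; see also [3]. They treat one ungated recurrent layer and assume that the whole input–output map is known on real inputs. Their conditions on the weights are explicit, whereas ours are generic. Our result for a single prescribed sequence appears to be new even for ungated layers.

In systems theory, a generic input [22], or $2P+1$ generic experiments [21], can distinguish all parameters that are distinguishable at all. These theorems do not say which parameters are distinguishable, and they do not apply to a prescribed input or a finite vocabulary.

We borrow three ideas. Matching neurons through their poles goes back to Fefferman [8], although our poles lie in a formal variable and not in the input. Comparing linear dimension with transcendence degree by means of Ax's theorem [4] is the predimension method for exponential fields [26, 16]. The use of o-minimality for sigmoidal networks originates with Macintyre and Sontag [19].

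### 1.2 Organization

Section 2 describes the networks and the assumption on the input. Section 3 states the theorem and its consequences, and Section 4 contains the proof. The two outside results on which the theorem rests are recalled in Appendix A.

### 1.3 Notation

We write $\sigma(a)=1/(1+e^{-a})$. Scalar functions act on vectors entrywise, and $\circ$ denotes the entrywise product of vectors. The Jacobian of a map $Y$ is $DY$, and analytic means real analytic. For fields $K\subset K'$, the transcendence degree is $\operatorname{td}(K'/K)$. Dimensions and spans of spaces of functions of the weights are taken over $\mathbb Q$. Functions are *independent modulo constants* if no nontrivial rational combination of them is constant.

## 2 Model and problem statement

### 2.1 The recurrent setup

The input is a fixed list $x_1,\dots,x_T\in\mathbb R^m$, with $m\ge0$. It is cut into $J\ge1$ consecutive *episodes*, and $I\ni1$ is the set of their first steps. The main case is $J=1$. Every episode starts from the zero state, so for $t\in I$ the symbols $h_{t-1}$ and $c_{t-1}$ below stand for $0$.

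The network has $L$ layers of widths $n_1,\dots,n_L$. Layer $l$ has hidden state $h^l_t\in\mathbb R^{n_l}$. Its input $u_t$ is $x_t$ if $l=1$, and $h^{l-1}_t$ otherwise. Dropping the layer index, put
$$A^\bullet_t=W^\bullet u_t+R^\bullet h_{t-1}+b^\bullet ,$$
where $\bullet$ is a letter. Each layer is of one of three types, and the types may be mixed.

- **Elman** [7]: $\;h_t=\tanh A^g_t$.
- **LSTM**: $\;c_t=\sigma(A^f_t)\circ c_{t-1}+\sigma(A^i_t)\circ\tanh A^g_t$ and $h_t=\sigma(A^o_t)\circ\tanh c_t$.
- **GRU**: $\;h_t=\sigma(A^z_t)\circ h_{t-1}+(1-\sigma(A^z_t))\circ\tanh\tilde A^g_t$, where
$$\tilde A^g_t=W^gu_t+R^g\big(\sigma(A^r_t)\circ h_{t-1}\big)+b^g .$$

The output is the scalar $y_t=v^Th^L_t+v_0$. We collect all weights and biases, including $v$ and $v_0$, in $\theta\in\mathbb R^P$, and set
$$Y(\theta)=(y_1,\dots,y_T).$$

Two operations leave $Y$ unchanged. One permutes the units of a layer. The other changes the sign of unit $k$: it negates row $k$ of $(W^g,R^g,b^g)$, column $k$ of every $R^\bullet$ in the same layer, and column $k$ of every $W^\bullet$ in the next layer, or $v_k$ for the last layer. These operations generate a finite group $G$, consisting of one signed permutation for each layer. The problem is to decide whether $G$ accounts for all the ambiguity in $\theta$.

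### 2.2 The input

Let $N_l$ be the number of scalar nonlinearities that layer $l$ evaluates in one step. It is $n_l$, $5n_l$ or $3n_l$ for an Elman, LSTM or GRU layer, respectively. Let $w$ be the total number of rows of the matrices $W^\bullet$ in the first layer, which is correspondingly $n_1$, $4n_1$ or $3n_1$. Put
$$N=\sum_{l=1}^LN_l,\qquad \kappa=3+\frac N{N_1}.$$
Thus $\kappa=4$ for one layer, and $\kappa=L+3$ for $L$ layers of equal type and width.

**Assumption 2.1.**

(a) The vectors $(1,x_t)$, $t\in I$, are linearly independent over $\mathbb Q$.

(b) $T>\kappa(P+J)$.

(c) For $1\le j\le m$, every affine subspace of $\mathbb R^m$ of codimension $j$ omits $x_t$ for more than $\kappa(jw+J)$ indices $t$.

Part (a) is automatic for one episode, and part (c) is empty for a network without input. Some condition like (c) is needed, since the input weights cannot be recovered if all the $x_t$ lie in a hyperplane.

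## 3 Main results

**Theorem 3.1.** *Fix an architecture as in Section 2.1, and let Assumption 2.1 hold. There is a closed set $\mathcal E\subset\mathbb R^P$, which is a finite union of $C^1$ submanifolds of dimension less than $P$, such that for every $\theta\notin\mathcal E$:*

*(i) $DY(\theta)$ has rank $P$;*

*(ii) for every $\theta'\in\mathbb R^P$, we have $Y(\theta')=Y(\theta)$ if and only if $\theta'\in G\theta$.*

The proof is in Section 4. We first comment on the statement.

**Remark 3.2.** If $T<P$, then (i) fails everywhere. By the constant rank theorem, (ii) also fails at almost every $\theta$. The length required in Assumption 2.1(b) with $J=1$ is therefore optimal up to a factor of about $\kappa$.

**Remark 3.3.** Nonlinearity is essential. In a linear recurrent network, any invertible change of hidden coordinates preserves the outputs, so both conclusions fail.

**Remark 3.4.** For almost every $\theta$, no network with fewer than $P$ weights produces the outputs $Y(\theta)$, whatever its depth and layer types. Indeed, by (i), some $P$ coordinates of $Y$ form a local diffeomorphism almost everywhere. In those coordinates, each of the countably many smaller architectures reaches only a null set.

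**Remark 3.5.** The set $\mathcal E$ depends on the input, and we do not describe it explicitly. The theorem concerns exact outputs. It gives neither a bound on conditioning nor an efficient recovery algorithm.

### 3.1 Special cases

#### 3.1.1 Language models

Encode a vocabulary of $m+1\ge2$ tokens by $0,e_1,\dots,e_m\in\mathbb R^m$. This is the one-hot encoding with its redundancy against the bias removed. Replace the scalar output by the next-token distribution
$$p_t=\operatorname{softmax}(Ch^L_t+C_0).$$
Let $P$ still count the weights of the network with scalar output.

**Corollary 3.6.** *Fix any text of length $T>\kappa(P+1)$ in which every token occurs more than $\kappa(w+1)$ times. Outside a closed null set of weights, $p_1,\dots,p_T$ determine the model, up to $G$ and the addition of a common vector to all rows of $(C,C_0)$.*

*Proof.* An affine subspace of codimension $j$ omits at least $j$ tokens. It therefore omits more than $j\kappa(w+1)\ge\kappa(jw+1)$ terms of the text, so Assumption 2.1 holds with $J=1$.

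The log-odds of two fixed tokens is a scalar output as in Section 2.1, and its weights are the image of the model's weights under a linear surjection. Theorem 3.1(ii) now determines the recurrent layers up to $G$. By Theorem 3.1(i), applied to the derivatives in $(v,v_0)$, the vectors $(h^L_t,1)$ span $\mathbb R^{n_L+1}$. The other log-odds then determine all differences of rows of $(C,C_0)$. ∎

#### 3.1.2 Real inputs

Suppose that $m\ge1$ and that no hyperplane contains more than $m$ of the $x_t$. Since $mw\le P$, parts (b) and (c) of Assumption 2.1 hold as soon as $T>\kappa(P+J)+m$. One may use a single long episode or many short ones.

**Corollary 3.7.** *Let $U\subset\mathbb R^m$ be open and nonempty, with $m\ge1$, and let $\ell\ge\kappa+1$ be an integer. Outside a closed null set, $\theta$ is determined up to $G$ by its outputs along the sequences in $U^\ell$. For one layer, length five suffices at every width.*

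*Proof.* Draw $J>\kappa P+m$ independent episodes from a density on $U^\ell$. Almost surely, Assumption 2.1(a) holds and no hyperplane contains more than $m$ inputs. Also $T=J\ell>\kappa(P+J)+m$. Fix such a draw and apply Theorem 3.1. ∎

### 3.2 The Fisher information

Let $\xi$ be a random finite input sequence, and let $f_\theta(\xi)$ be the last output on $\xi$. We observe $M$ independent copies of $(\xi,f_\theta(\xi)+\varepsilon)$, where $\varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2)$ is independent of $\xi$. The Fisher information is
$$\mathcal I(\theta)=M\sigma_\varepsilon^{-2}\,\mathbb E\big[\nabla_\theta f_\theta(\xi)\nabla_\theta f_\theta(\xi)^T\big].$$

**Corollary 3.8.** *Suppose that the support of $\xi$ contains every prefix of every episode of an input satisfying Assumption 2.1, and that $\nabla_\theta f_\theta(\xi)$ is square integrable. For $\theta\notin\mathcal E$, the law of the data determines $\theta$ up to $G$, and $\mathcal I(\theta)$ is positive definite.*

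*Proof.* If $\theta$ and $\theta'$ give the same law, then $f_\theta(\xi)=f_{\theta'}(\xi)$ almost surely. If $a^T\mathcal I(\theta)a=0$, then $a^T\nabla_\theta f_\theta(\xi)=0$ almost surely. By continuity these identities hold on the support. They give $Y(\theta)=Y(\theta')$ and $DY(\theta)a=0$, respectively, and Theorem 3.1 applies. ∎

By [20, Section 3.2], every square integrable unbiased predictor has mean squared generalization error at least $\sigma_\varepsilon^2\operatorname{rank}\mathcal I(\theta)/M$. In the setting of Corollary 3.8 this bound equals $\sigma_\varepsilon^2P/M$, even for binary inputs and a scalar output.

## 4 Proof of the main theorem

### 4.1 Proof of Theorem 3.1

We deduce both parts from the following statement.

**Proposition 4.1.** *Let Assumption 2.1 hold. Let $\Omega\subset\mathbb R^P$ be an open ball, and let $\psi:\Omega\to\mathbb R^P$ be analytic with invertible Jacobian. If $Y(\psi(\theta))=Y(\theta)$ on $\Omega$, then there is $\gamma\in G$ such that $\psi(\theta)=\gamma\theta$ on $\Omega$.*

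**The rank.** Suppose that the largest rank of $DY$ is less than $P$, and is attained at $\theta_0$. The constant rank theorem gives analytic coordinates near $\theta_0$ in which $Y$ does not depend on the last coordinate. Small translations of that coordinate satisfy the hypotheses of Proposition 4.1. They move $\theta_0$ to infinitely many points, whereas $G\theta_0$ is finite. This is a contradiction.

Hence some $P$ coordinates of $Y$ form a map $\bar Y$ with $\det D\bar Y\not\equiv0$. By analyticity, the zero set $Z_1$ of this determinant has empty interior.

**The fibers.** Let
$$Z_2=\{\theta:\ Y(\theta')=Y(\theta)\text{ for some }\theta'\notin G\theta\}.$$
The sets $Z_1$ and $Z_2$ are definable in the sense of Appendix A. Suppose that $Z_2$ has an interior point. By Theorem A.3, there are a ball disjoint from $Z_1$ and a $C^1$ map $\psi$ on it such that
$$Y(\psi(\theta))=Y(\theta),\qquad \psi(\theta)\notin G\theta .$$
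The identity $D\bar Y(\psi(\theta))D\psi(\theta)=D\bar Y(\theta)$ shows that both matrices on its left are invertible. On a smaller ball, $\psi$ is therefore $\bar Y$ followed by an analytic local inverse of $\bar Y$. So $\psi$ is analytic there, which contradicts Proposition 4.1.

Thus $Z_2$ has empty interior. By Theorem A.3, the closure $\mathcal E$ of $Z_1\cup Z_2$ has the required form. ∎

### 4.2 Proof of Proposition 4.1

We regard all quantities as analytic functions of $\theta\in\Omega$, and work in their field of fractions. The network with weights $\theta$ is the *teacher*, and the one with weights $\theta'=\psi(\theta)$ is the *student*. Primes mark the quantities of the student. The lemmas invoked here are proved in Section 4.3.

**Gates.** Since $\sigma(a)=(1+\tanh(a/2))/2$, we may take $\tanh$ as the only nonlinearity. A *gate* $\alpha$ is one evaluation of $\tanh$, in one unit at one time. It has an argument $a_\alpha$ and a value $s_\alpha=\tanh a_\alpha$, and we identify a gate with its value when convenient. Each network has $N$ gates at each time.

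Within one unit, write $i,f,o,z,r$ for the values $\tanh(A^\bullet_t/2)$. Write $g$ for $\tanh A^g_t$, or for $\tanh\tilde A^g_t$ in a GRU, and write $\tau$ for $\tanh c_t$. The recursions become
$$
\begin{aligned}
&\text{Elman:}&& h_t=g,\\
&\text{LSTM:}&& 2c_t=(1+f)c_{t-1}+(1+i)g,\qquad 2h_t=(1+o)\tau,\\
&\text{GRU:}&& 2h_t=(1+z)h_{t-1}+(1-z)g .
\end{aligned}\tag{1}
$$

Unroll (1), treating the gates as indeterminates. Every state becomes a polynomial in the gates that does not involve $\theta$. Every argument and every output becomes a polynomial in the gates that is affine in $\theta$. We may therefore speak of the gates that *occur* in such an expression, and of the coefficient of a given weight.

We use the following terms.

- A *child* of $\alpha$ is a gate of the same time that occurs in $a_\alpha$.
- $O_{l,t}$ is the set of gates of time $t$ that occur in $h^l_t$.
- A gate is *affine* unless it is a gate $\tau$, or the gate $g$ of a GRU.
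- A *leaf* is an affine gate of the first layer.

For $t\notin I$, two facts hold.

**(F1)** *Every gate of time $t$ in a layer at most $l$ belongs to $O_{l,t}$ or is a descendant of one of its members.*

Indeed, $i,f,g$ are children of $\tau$ in an LSTM, and the gates $r$ are children of $g$ in a GRU. For $l\ge2$, the members of $O_{l-1,t}$ are children of every gate $g$ of layer $l$.

**(F2)** *If a rational combination of the arguments of time $t$ has a nonzero coefficient on a gate that is not a leaf, then some gate of time $t$ occurs in it. In particular, every gate that is not a leaf has a child.*

For a gate $\tau$, the gate $i$ of the same unit occurs in the part of the combination that is free of $\theta$. For a GRU gate $g$, the coefficient of $R^g_{jk}$, where $j$ is its unit, is a nonzero multiple of $(1+r_k)h_{k,t-1}$. For an affine gate in a layer $l\ge2$, the coefficient of an entry in its row of $W^\bullet$ is a nonzero multiple of some $h^{l-1}_{k,t}$.

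**Good and bad steps.** Let $V_t$ be the rational span of the real constants and the arguments of both networks up to time $t$. Put
$$K_t=\mathbb R\big(\theta,\theta',\{e^a:a\in V_t\}\big),\qquad d_t=\dim(V_t/V_{t-1}),$$
with $V_0=\mathbb R$. The field $K_t$ contains $V_t$, as well as all gates and states of both networks up to time $t$. It is algebraic over the field generated by $K_{t-1}$ and $d_t$ exponentials, so
$$\operatorname{td}(K_t/K_{t-1})\le d_t .$$

Call step $t$ *good* if equality holds and $t\notin I$, and *bad* otherwise. Call it *clean* if it is good and $d_t=N$.

Let
$$\Delta=\operatorname{td}(K_0/\mathbb R(\theta))\le P .$$
Corollary A.2 gives $\operatorname{td}(K_T/\mathbb R)\ge P+\sum_td_t$. Since $\operatorname{td}(K_0/\mathbb R)=P+\Delta$, it follows that
$$\sum_{t=1}^T\big(d_t-\operatorname{td}(K_t/K_{t-1})\big)\le\Delta .$$
The number $B$ of bad steps therefore satisfies
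$$B\le\Delta+J.\tag{2}$$

**Most steps are clean.** A gate of time $t$ is *old* if its argument lies in $V_{t-1}$, and *new* otherwise. Old gates have to be considered because one network might compute a quantity earlier than the other. Let $\nu_t$ be the number of old teacher gates of time $t$.

At a bad step $d_t\le2N$. At a good step $d_t\le N-\nu_t$, by Lemma 4.4. On the other hand, $\sum_td_t\ge NT$ by Lemma 4.2. Hence
$$\sum_{t\text{ good}}\nu_t\le NB.\tag{3}$$

Call $t$ *usable* if both $t-1$ and $t$ are clean. Since step $1$ is bad, every step that is not usable is of one of four kinds.

1. It is bad. There are $B$ such steps.
2. It is good but not clean, and follows a bad step. There are at most $B$ such steps.
3. It is good but not clean, and follows a good step. Then $\nu_{t-1}\ge N_1$ by Lemma 4.5. By (3), there are at most $NB/N_1$ such steps.
4. It is clean, and follows a step that is not clean.

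The predecessor of a step of kind 2 or 3 is not clean. So every maximal run of steps that are not clean begins with a bad step, and there are at most $B$ steps of kind 4. Adding up and using (2),
$$\#\{t\le T:\ t\text{ is not usable}\}\le\kappa B\le\kappa(\Delta+J).\tag{4}$$

**Conclusion.** By (4) and Assumption 2.1(b), a usable step exists. Apply Lemma 4.6, and replace $\psi$ by its image under the element of $G$ given there. Then $\theta'$ agrees with $\theta$, except possibly in the input weights and biases of the first layer. Each of the $w$ rows of these weights defines an affine function
$$x\mapsto\big((W'^\bullet-W^\bullet)x+b'^\bullet-b^\bullet\big)_k ,$$
and this function vanishes at $x_t$ for every usable $t$.

Let $H$ be the affine hull of these $x_t$, and let $j$ be its codimension. The affine functions vanishing on $H$ form a real vector space of dimension $j$. So $\theta'-\theta$ takes its values in a fixed linear subspace of dimension $jw$, and therefore $\Delta\le jw$.

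By (4), $H$ now omits $x_t$ for at most $\kappa(jw+J)$ indices. Assumption 2.1(c) forces $j=0$, that is, $\theta'=\theta$. ∎

### 4.3 Auxiliary lemmas

**Lemma 4.2.** *The arguments of the teacher are independent modulo constants, and its gates are algebraically independent over $\mathbb R(\theta)$. The same holds for the student over $\mathbb R(\theta')$.*

*Proof.* Suppose first that $\sum_\alpha q_\alpha a_\alpha$, with rational $q_\alpha$, is constant as a formal polynomial in $\theta$ and the gates. Fix a layer, a unit $j$ and a letter $\bullet\ne\tau$, and let $q_t$ be the coefficient of the corresponding gate at time $t$.

The coefficient of $R^\bullet_{j1}$ is a nonzero multiple of
$$\sum_{t\notin I}q_th_{1,t-1},$$
where each term carries an extra factor $1+r_{1,t}$ in the case of a GRU gate $g$. The term with index $t$ contains a member of $O_{l,t-1}$ that is absent from all earlier terms. Hence $q_t=0$ for $t\notin I$.

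In the first layer, the coefficients of the bias and the input weights then give $\sum_{t\in I}q_t(1,x_t)=0$. So all the $q_t$ vanish, by Assumption 2.1(a). In a higher layer, the coefficient of $W^\bullet_{j1}$ gives $\sum_tq_th^{l-1}_{1,t}=0$. Each term again contains a gate absent from the earlier ones, so all the $q_t$ vanish.

What remains is a combination of the cell states $c_{k,t}$. A term of latest time contains its own gate $i_{k,t}$, which occurs in no other term. So the whole combination is trivial.

Now order the gates as they are computed, and suppose that those preceding $\alpha$ are algebraically independent over $\mathbb R(\theta)$. The arguments $a_\beta$, $\beta\le\alpha$, are polynomials in $\theta$ and those gates. Any rational relation among them is therefore a formal one, and so they are independent modulo constants. By Corollary A.2, the field
$$\mathbb R\big(\theta,\{a_\beta,e^{2a_\beta}\}_{\beta\le\alpha}\big)=\mathbb R\big(\theta,\{s_\beta\}_{\beta\le\alpha}\big)$$
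has transcendence degree at least $P+\#\{\beta\le\alpha\}$ over $\mathbb R$. This completes the induction.

The argument applies on any ball. Since $\psi(\Omega)$ contains a ball, the statement for the student follows. ∎

**Lemma 4.3.** *Let $t$ be good. Let $Q$ be a polynomial over $\mathbb R(\theta)$ in the teacher gates up to time $t$, and let $Q'$ be a polynomial over $\mathbb R(\theta')$ in the student gates up to time $t$.*

*(a) If $Q\in K_{t-1}$, then no new gate of time $t$ occurs in $Q$.*

*(b) If $Q=Q'$ as functions, then every new gate of time $t$ in $Q$ equals, up to sign, a new gate of time $t$ in $Q'$.*

*The same statements hold with the two networks exchanged.*

*Proof.* In this proof, "new" always refers to time $t$. Put $E_\alpha=e^{2a_\alpha}$, so that $s_\alpha=(E_\alpha-1)/(E_\alpha+1)$.

*A formal deformation.* The classes of the $2a_\alpha$, for the gates of time $t$ of both networks, generate a free abelian subgroup of $V_t/V_{t-1}$ of rank $d_t$. Choose $\omega_1,\dots,\omega_{d_t}\in V_t$ representing a basis, and put $\zeta_j=e^{\omega_j}$. The field $K_t$ is algebraic over $K_{t-1}(\zeta)$. Since $t$ is good, the $\zeta_j$ are algebraically independent over $K_{t-1}$.

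For every gate up to time $t$, $E_\alpha$ is an element of $K_{t-1}$ times a Laurent monomial $\zeta^{m_\alpha}$. Here $m_\alpha\ne0$ exactly when $\alpha$ is new. Choose $\phi\in\mathbb Z^{d_t}$ such that $p_\alpha:=\phi\cdot m_\alpha\ne0$ for every new $\alpha$.

Let $\lambda$ be an indeterminate. The substitution $\zeta_j\mapsto\lambda^{\phi_j}\zeta_j$ defines a field homomorphism $\iota:K_{t-1}(\zeta)\to K_t(\lambda)$ that fixes $K_{t-1}$, and
$$\iota(s_\alpha)=\frac{\lambda^{p_\alpha}E_\alpha-1}{\lambda^{p_\alpha}E_\alpha+1}.$$
We consider nonzero poles in $\lambda$, in an algebraic closure of $K_t$. If $\alpha$ is not new, $\iota(s_\alpha)$ has none. If $\alpha$ is new, they form the set
$$\Pi_\alpha=\{\lambda:\lambda^{p_\alpha}E_\alpha=-1\},\qquad |\Pi_\alpha|=|p_\alpha| .$$

If $\Pi_\alpha$ meets $\Pi_\beta$, then $E_\alpha^{2p_\beta}=E_\beta^{2p_\alpha}$. The arguments are real functions, so
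$$p_\beta a_\alpha=p_\alpha a_\beta.\tag{5}$$
By Lemma 4.2, the sets $\Pi_\alpha$ of one network are pairwise disjoint. For the same reason, each of them meets at most one such set of the other network.

*Poles do not cancel.* Let a new gate $\alpha$ occur in $Q$, and let $\lambda_0\in\Pi_\alpha$. View $Q$ as a polynomial in $s_\alpha$. Its leading coefficient $\Lambda$ is a nonzero polynomial over $\mathbb R(\theta)$ in the other teacher gates.

For each of these gates $\beta$, the function $\iota(s_\beta)$ is finite at $\lambda_0$. Its value there is $(\tilde E_\beta-1)/(\tilde E_\beta+1)$, where $\tilde E_\beta=\lambda_0^{p_\beta}E_\beta$. Now $\lambda_0$, and hence every $E_\beta$, is algebraic over
$$\mathbb R\big(\theta,E_\alpha,\{\tilde E_\beta\}_{\beta\ne\alpha}\big).$$
By Lemma 4.2 and a count of transcendence degrees, the $\tilde E_\beta$ are algebraically independent over $\mathbb R(\theta)$. So $\iota(\Lambda)$ does not vanish at $\lambda_0$, and $\iota(Q)$ has a pole there.

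The nonzero poles of $\iota(Q)$ are therefore exactly the points of the sets $\Pi_\alpha$, for the new gates $\alpha$ in $Q$. The same argument applies to $Q'$.

*Conclusion.* In (a), $\iota(Q)=Q$ has no poles, so no new gate occurs. In (b), $\iota(Q)$ and $\iota(Q')$ have the same poles. Each $\Pi_\alpha$ arising from $Q$ meets exactly one $\Pi_\beta$ arising from $Q'$, and is contained in it. By symmetry the two sets are equal. So $|p_\alpha|=|p_\beta|$, and (5) gives $a_\alpha=\pm a_\beta$. ∎

**Lemma 4.4.** *Let $t$ be good. The children of an old gate of time $t$ are old. Every new gate of time $t$ equals, up to sign, a gate of time $t$ of the other network. Consequently,*
$$V_t=V_{t-1}+\operatorname{span}\{\text{teacher arguments of time }t\},\qquad d_t\le N-\nu_t.\tag{6}$$
*If $t$ is clean, then the teacher gates of time $t$ are algebraically independent over $K_{t-1}$, and the student gates of time $t$ are a signed permutation of them.*

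*Proof.* If $\alpha$ is old, then $a_\alpha\in K_{t-1}$. Its children are then old, by Lemma 4.3(a).

Say that a gate of time $t$ is *settled* if it is old, or equals up to sign a gate of time $t$ of the other network. Lemma 4.3(b), applied to $y_t=y'_t$, shows that the gates in $O_{L,t}$ are settled. The children of a settled gate are settled. We have just seen this for an old gate, and otherwise we apply Lemma 4.3(b) to the identity $a_\alpha=\pm a_\beta$. By (F1), every gate of time $t$ is settled, in both networks. This gives (6).

If $t$ is clean, then $\nu_t=0$. The $N$ teacher gates are distinct up to sign by Lemma 4.2, so they exhaust the student gates. By (6), $K_t$ is algebraic over the field generated by $K_{t-1}$ and these $N$ gates. Since $\operatorname{td}(K_t/K_{t-1})=N$, they are algebraically independent. ∎

**Lemma 4.5.** *If $t-1$ and $t$ are good and $t$ is not clean, then $\nu_{t-1}\ge N_1$.*

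*Proof.* By (6), some nontrivial rational combination $Q_0$ of the teacher arguments of time $t$ lies in $V_{t-1}$.

We may assume that it combines only the arguments of leaves. Otherwise, by (F2), a gate of time $t$ occurs in $Q_0$, and this gate is old by Lemma 4.3(a). Passing repeatedly to a child, we reach an old leaf by Lemma 4.4. We then replace $Q_0$ by the argument of that leaf.

By (6) at time $t-1$, there are rational numbers $q_\beta$, indexed by the teacher gates of time $t-1$, such that
$$Q=Q_0-\sum_\beta q_\beta a_\beta\in V_{t-2}\subset K_{t-2}.$$
Only gates up to time $t-1$ occur in $Q$.

Take a leaf with nonzero coefficient in $Q_0$, and let $(R^\bullet_{jk})_k$ be its row of recurrent weights. The coefficient of $R^\bullet_{jk}$ in $Q$ is a nonzero multiple of $h^1_{k,t-1}$ plus a multiple of $h^1_{k,t-2}$. So every gate in $O_{1,t-1}$ occurs in $Q$.

By Lemma 4.3(a) at time $t-1$, all these gates are old. By (F1) and Lemma 4.4, all $N_1$ teacher gates of the first layer at time $t-1$ are old. ∎

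Replacing $\psi$ by $\gamma\psi$, with $\gamma\in G$, only permutes the student gates of each time and changes their signs. It changes none of the spaces $V_t$ or the fields $K_t$.

**Lemma 4.6.** *Suppose that a usable step exists. After replacing $\psi$ by $\gamma\psi$ for a suitable $\gamma\in G$, the vectors $\theta'$ and $\theta$ agree outside the input weights and biases of the first layer. In that layer,*
$$W'^\bullet x_t+b'^\bullet=W^\bullet x_t+b^\bullet$$
*for every letter $\bullet$ and every usable $t$.*

*Proof.* **One clean step.** Let $t$ be clean. By Lemma 4.4, we may treat the teacher gates of time $t$ as indeterminates over $K_{t-1}$. The student gates are the same indeterminates, up to order and sign. All weights and all earlier states belong to $K_{t-1}$. By (1), in every layer,
$$1,\ h_{1,t},\dots,h_{n_l,t}\quad\text{are linearly independent over }K_{t-1}.\tag{7}$$

We align the layers from the top down. Suppose that in the current layer
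$$\sum_k\mu_kh_{k,t}-\sum_k\mu'_kh'_{k,t}\in K_{t-1},\tag{8}$$
with all $\mu_k,\mu'_k\in K_0$ nonzero. In the last layer this is the identity $y_t=y'_t$. Here no coordinate of $\theta'$ is the zero function, because $D\psi$ is invertible.

We claim that, after a signed permutation of the student units in this layer, $h'_t=h_t$ and all corresponding gates other than the gates $r$ agree.

*Elman layer.* Both sums in (8) are linear in the gates $g$. So the $g'_k$ are a signed permutation of the $g_k$, which proves the claim.

*LSTM layer.* Comparing nonconstant terms in (8) gives
$$\sum_k\mu_k(\tau_k+o_k\tau_k)=\sum_k\mu'_k(\tau'_k+o'_k\tau'_k).$$
By the linear terms, a signed permutation of the units achieves $\tau'_k=\tau_k$ and $\mu'_k=\mu_k$. The quadratic terms then give $o'_k=o_k$. Hence $h'_t=h_t$ and $c'_t=c_t$.

Fix a unit, and put $\eta=c_{t-1}$ and $\eta'=c'_{t-1}$. Since $t\notin I$, Lemma 4.2 gives $\eta\ne0$. By (1),
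$$\eta+\eta f+g+ig=\eta'+\eta'f'+g'+i'g' .$$
The constant terms give $\eta'=\eta$. The quadratic terms give $g'\in\{\pm i,\pm g\}$. The gate $i$ is absent from the linear terms on the left, so the linear terms force $g'=g$. It follows that $i'=i$ and $f'=f$.

*GRU layer.* Put $\eta_k=h_{k,t-1}$ and $\eta'_k=h'_{k,t-1}$. Then (8) gives
$$\sum_k\mu_k(\eta_kz_k+g_k-z_kg_k)=\sum_k\mu'_k(\eta'_kz'_k+g'_k-z'_kg'_k).$$
The quadratic terms pair off the units. After a permutation, the identity therefore holds unit by unit, and we drop the index $k$. There are signs $\epsilon,\epsilon'$ such that $(z',g')$ is either $(\epsilon g,\epsilon'z)$ or $(\epsilon z,\epsilon'g)$. In both cases $\mu=\epsilon\epsilon'\mu'$.

In the first case, the coefficient of $z$ gives $\mu\eta=\epsilon'\mu'$, so $\eta=\epsilon$. This is impossible, since GRU states lie in $(-1,1)$.

In the second case, the coefficient of $g$ gives $\epsilon=1$, and that of $z$ gives $\eta'=\epsilon'\eta$. After changing the sign of the unit if needed, $z'=z$, $g'=g$ and $h'_t=h_t$. This proves the claim.

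To pass to the layer below, use the letter $g$, $o$ or $z$ for an Elman, LSTM or GRU layer, respectively. Call its matrix $W^\bullet$ the *link matrix*. These gates are affine and agree in the two networks. So any row of the link matrix gives (8) for the layer below. Aligning that layer does not change the gates above it.

We obtain an element $\gamma_t\in G$ that aligns all layers at time $t$. By (7), $\gamma_t\theta'$ has the same $v$ and $v_0$ as $\theta$, and the same link matrices in the layers $l\ge2$.

This property determines $\gamma_t$. The entries of $v$ and of the link matrices are distinct coordinate functions. An element of $G$ that fixes $v$ is therefore trivial in the last layer. If it also fixes the link matrix of that layer, it is trivial in the layer below, and so on. Thus $\gamma_t$ is the same element $\gamma$ for all clean $t$, and we replace $\psi$ by $\gamma\psi$.

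**Two clean steps.** Let $t$ be usable. Then $h'_t=h_t$ and $h'_{t-1}=h_{t-1}$ in every layer. For every letter of an affine gate other than $r$, equality of the arguments reads
$$(W^\bullet-W'^\bullet)u_t+(R^\bullet-R'^\bullet)h_{t-1}+b^\bullet-b'^\bullet=0.\tag{9}$$

If $l\ge2$, then (7) for layer $l-1$ at time $t$ gives $W'^\bullet=W^\bullet$. In every layer, (7) at time $t-1$ then gives $R'^\bullet=R^\bullet$. What remains of (9) is $b'^\bullet=b^\bullet$ if $l\ge2$, and the asserted identity if $l=1$. This finishes the Elman and LSTM layers.

In a GRU layer, the letters $g$ and $r$ remain. All gates other than the gates $r$ have been matched. So each student gate $r'_k$ is, up to sign, a gate $r$ of some teacher layer. With $\eta=h_{t-1}$, equality of the arguments of $g_j$ reads
$$(W^gu_t+b^g)_j+\tfrac12\sum_kR^g_{jk}(1+r_k)\eta_k=(W'^gu_t+b'^g)_j+\tfrac12\sum_kR'^g_{jk}(1+r'_k)\eta_k.\tag{10}$$

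No gate $r$ of time $t$ occurs in $u_t$. Hence $r'_k=\epsilon_kr_{\pi(k)}$ for some signs $\epsilon_k$ and a permutation $\pi$ of this layer, and
$$R^g_{j,\pi(k)}\,\eta_{\pi(k)}=\epsilon_kR'^g_{jk}\,\eta_k .$$
By (7) at time $t-1$, $\pi$ is the identity and $R'^g_{jk}=\epsilon_kR^g_{jk}$. Then (10) reduces to
$$\big((W^g-W'^g)u_t+b^g-b'^g\big)_j+\tfrac12\sum_k(1-\epsilon_k)R^g_{jk}\eta_k=0 .$$

The argument used for (9) gives $\epsilon_k=1$ for all $k$, together with the required conclusions for $W^g$ and $b^g$. Finally, $r'_k=r_k$, so (9) holds for the letter $r$ as well. ∎

## Appendix A. Background: functional transcendence and definable sets

**Theorem A.1** (Ax [4, Theorem 3]). *Let $F$ be a field of characteristic zero, with derivations $\partial_1,\dots,\partial_P$ whose common kernel is $C$. Let $a_1,\dots,a_d\in F$ and $E_1,\dots,E_d\in F^\times$ satisfy $\partial_jE_k=E_k\,\partial_ja_k$ for all $j,k$. If the $a_k$ are linearly independent over $\mathbb Q$ modulo $C$, then*
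$$\operatorname{td}\big(C(a,E)/C\big)\ge d+\operatorname{rank}(\partial_ja_k).$$

We apply this to the field of fractions of the analytic functions on a ball in $\mathbb R^P$. There $\partial_j=\partial/\partial\theta_j$ and $C=\mathbb R$.

**Corollary A.2.** *If $a_1,\dots,a_d$ are analytic on a ball in $\mathbb R^P$ and independent modulo constants, then*
$$\operatorname{td}\big(\mathbb R(\theta,a,e^a)/\mathbb R\big)\ge P+d .$$

*Proof.* Choose nonzero reals $\rho_1,\dots,\rho_P$ in turn, so that $a_1,\dots,a_d,\rho_1\theta_1,\dots,\rho_P\theta_P$ remain independent modulo constants. At each stage only countably many choices are excluded. These functions have Jacobian rank $P$. By Theorem A.1, they and their exponentials generate a field of transcendence degree at least $d+2P$. Removing the $P$ generators $e^{\rho_j\theta_j}$ lowers it by at most $P$. ∎

A set is *definable* if it is described by a first-order formula over the reals using $+$, $\times$, $<$, $\exp$ and real constants. A map is definable if its graph is, and $Y$ is such a map. Wilkie [25] proved that this structure is o-minimal. The following standard consequences are in [6, Chapters 3, 4, 6 and 7].

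**Theorem A.3.**

*(a) If $S\subset\mathbb R^P\times\mathbb R^P$ is definable, then there is a definable map $\psi$ on its first projection such that $(\theta,\psi(\theta))\in S$.*

*(b) A definable map on a nonempty open set is $C^1$ on some ball in that set.*

*(c) The closure of a finite union of definable subsets of $\mathbb R^P$, each with empty interior, is a finite union of $C^1$ submanifolds of dimension less than $P$.*
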